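\documentclass[leqno,12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{exam}[theorem]{Example}
\newtheorem{assump}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{A short proof of asymptotic normality in inverse regression models with convolution-type operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{hbd} used cumulants of all orders to study the limit distribution of a Fourier estimator in a multivariate inverse regression model with random design. We prove their main theorem from a single Lindeberg estimate. The argument needs two moments of the errors instead of all moments, and a weaker condition on the bandwidth. The original proof uses two conditions which are missing from the statement of the theorem. We make them explicit, show by examples that the theorem is false if either is omitted, and remove one of them from the central limit theorem. The same argument applies to marginal integration estimators in additive models.
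\end{abstract}

\noindent Keywords: inverse regression, convolution-type operators, Lindeberg condition\\
Mathematical subject codes: primary, 62G08; secondary, 62G20, 60F05

\section{Introduction}

A telescope or a microscope records a blurred version of the object of interest, and removing the blur is a standard example of an inverse problem [see \citet{engl} or \citet{bertero}]. If the measurements are noisy, one also needs the distribution of the reconstruction, for instance to build confidence intervals [see \citet{mair} and \citet{cavalier} for the statistical background]. This paper concerns the model
\begin{equation}\label{model}
Y=g(z)+\eps,\qquad g(z)=\int_{\R^d}\psi(z-t)\theta(t)\,dt,
\end{equation}
in which $\psi$ is known and the signal $\theta$ is to be estimated.

For predictors on a grid, \citet{bb} obtained a pointwise central limit theorem and \citet{pbd} obtained confidence bands. Random predictors were treated by \citet{hbd}, hereafter HBD. (All our statements about that paper refer to its arXiv version.) Its main result, Theorem 3.1, gives the bias, two bounds for the variance and the asymptotic normality of a Fourier estimator. The proof expands every cumulant by the product theorem [see \citet{bril}], analyses the indecomposable partitions which occur, and bounds their contributions by mixed moments. The later work of \citet{bdh} on smooth backfitting also proceeds by cumulants, and we are not aware of another proof of the theorem.

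The present paper has three aims. Firstly, we prove the theorem without cumulants. The estimator is a weighted mean of the responses, and it is enough to compare the supremum of the weight with its second moment. The tools are classical: \citet{fan} derived the asymptotic normality of deconvolution density estimators from Lyapunov's condition, and our Lemma \ref{lemclt} is a version with random weights of the criterion of \citet{hs} for weighted sums. The short computation of the bias follows \citet{bb} and HBD.

Secondly, we correct the hypotheses. The theorem cannot be proved exactly as printed, because it has counterexamples. In bounding the variance from below, HBD use that the design density is bounded and that the design region carries a fixed share of the $L^2$-norm of the deconvolution kernel. Neither property follows from their assumptions. With these two properties we obtain all their conclusions, and for asymptotic normality we need only the second. Thirdly, we show that the argument carries over to additive estimation with random design. The results of HBD for fixed designs and for dependent errors are not considered here.

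Section \ref{sec2} contains the estimators and the assumptions. The results and the counterexamples are stated in Section \ref{sec3}, and all proofs are given in Section \ref{sec4}.

\section{Preliminaries}\label{sec2}

We observe
\begin{equation}\label{rd}
Y_k=g(X_k)+\eps_k,\qquad k=1,\dots,n.
\end{equation}
The predictors $X_k$ are independent with a common density $f$, which may depend on $n$. The errors $\eps_k$ are independent copies of $\eps$, are independent of the predictors, and satisfy $E[\eps]=0$ and $0<\sigma^2=E[\eps^2]<\infty$. The function $\psi$ is real and integrable, and $\Phi_u(w)=\int e^{i\langle w,x\rangle}u(x)\,dx$ is the Fourier transform of $u$. We fix a point $x^*\in\R^d$ and positive sequences $h=h_n\to0$ and $a_n\to0$, and put
\[
B_n=[-1/a_n,1/a_n]^d,\qquad \tau_n=f(1/a_n,\dots,1/a_n).
\]
The letters $c$ and $C$ denote positive constants which do not depend on $n$, inequalities are meant for large $n$, and $u_n\asymp v_n$ means $cv_n\le u_n\le Cv_n$.

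\subsection{The unrestricted estimator}

For a real kernel $K$ define the deconvolution kernel
\begin{equation}\label{kappa}
\kappa_x(y)=\frac1{(2\pi)^d}\int_{\R^d}e^{-i\langle w,x-y\rangle}\frac{\Phi_K(hw)}{\Phi_\psi(w)}\,dw,
\qquad \kappa=\kappa_{x^*}.
\end{equation}
It is real because $K$ and $\psi$ are real. The estimator of HBD is
\begin{equation}\label{est}
\hat\theta^{RD}(x^*)=\frac1n\sum_{k=1}^nW(X_k)Y_k,\qquad W=\frac{\kappa}{\max\{f,\tau_n\}},
\end{equation}
and their normalizing sequence is
\begin{equation}\label{V1}
V_1=\frac1n\int_{\R^d}\kappa^2(y)\frac{(\sigma^2+g^2(y))f(y)}{\max\{f(y),\tau_n\}^2}\,dy
=\frac1nE\big[W^2(X_1)Y_1^2\big].
\end{equation}

\subsection{Estimators for additive models}\label{sec22}

Let $I_1,\dots,I_m$ be a partition of $\{1,\dots,d\}$. The signal is called additive if
\begin{equation}\label{add}
\theta(x)=\theta_0+\theta_{I_1}(x_{I_1})+\dots+\theta_{I_m}(x_{I_m}).
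\end{equation}
For such signals HBD apply marginal integration [see \citet{ln}]. The resulting statistics have the form
\[
\hat\theta_\mu=\int\hat\theta^{RD}(x)\,\mu(dx)
\]
with a finite signed measure $\mu$. To see this, let $Q$ be a product of probability measures $Q_{I_1},\dots,Q_{I_m}$, and let $\mu_j$ be the same product with the $j$-th factor replaced by the point mass at $x^*_{I_j}$. Then $\mu=\mu_j$ gives the estimator of the $j$-th component. The choice $\mu=\sum_j\mu_j-(m-1)Q$ gives the additive estimator $\hat\theta^{add,RD}(x^*)$, and in this case \eqref{add} implies $\int\theta\,d\mu=\theta(x^*)$. Note that $\hat\theta_\mu$ is the statistic \eqref{est} with $\kappa$ replaced by $\kappa_\mu=\int\kappa_x\,\mu(dx)$.

\subsection{Technical assumptions}

The following are Assumptions 1(A), 2(A), 3(A), 3(B) and 4 of HBD.

\begin{assump}\label{a1}
For some $\beta>0$, as $h\to0$,
\[
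\int_{\R^d}\frac{|\Phi_K(w)|}{|\Phi_\psi(w/h)|}\,dw\le C_1h^{-\beta},\qquad
h^{2\beta}\int_{\R^d}\frac{|\Phi_K(w)|^2}{|\Phi_\psi(w/h)|^2}\,dw\to C_2\in(0,\infty).
\]
\end{assump}

\begin{assump}\label{a2}
The function $\Phi_K$ is symmetric, satisfies $|\Phi_K|\le1$, vanishes outside $[-1,1]^d$, and equals $1$ on $[-b,b]^d$ for some $b\in(0,1]$.
\end{assump}

\begin{assump}\label{a3}
The signal $\theta$ has a Fourier transform (in the sense of $L^1$ or $L^2$), and there are $s>1$ and $r>0$ such that
\[
\int_{\R^d}|\Phi_\theta(w)|\,\|w\|^{s-1}dw<\infty,\qquad
\int_{\R^d}|g(z)|\,\|z\|^rdz<\infty,\qquad a_n^r=O(h^{\beta+d+s-1}).
\]
\end{assump}

\begin{assump}\label{a4}
On $B_n$ we have $f\ge\tau_n>0$.
\end{assump}

Since $\Phi_\theta$ is locally integrable, Assumption \ref{a3} makes it integrable. Thus $\theta$ has a bounded continuous version, which is the one we estimate. It follows that $g$ is bounded and then, by Assumption \ref{a3} again, integrable.

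Two further conditions appear in parts of our results:
\begin{itemize}
\item[(L)] $\int_{B_n}\kappa^2\ge c\int_{\R^d}\kappa^2$;
\item[(U)] $f\le C$ on $B_n$.
\end{itemize}

\begin{rem}\label{remL}\leavevmode
\begin{enumerate}
\item Both conditions are used by HBD in their lower bound for the variance. They first bound $1/f$ from below by a constant, which is (U). They then evaluate the integral of $\kappa^2$ over $B_n$ by Parseval's identity, which presupposes (L).
\item Condition (L) holds whenever $h^\beta\Phi_K(w)/\Phi_\psi(w/h)$ converges in $L^2$, a familiar requirement in deconvolution [see \citet{fan} and Remark 2 in \citet{pbd}]. Indeed, by Plancherel's theorem the functions $u\mapsto h^{d+\beta}\kappa(x^*+hu)$ then converge in $L^2$, and the limit is not zero by Assumption \ref{a1}. The sets $(B_n-x^*)/h$ eventually contain any given ball, so $\int_{B_n}\kappa^2/\int\kappa^2\to1$.

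By dominated convergence this applies if $1/|\Phi_\psi(w)|\le C(1+\|w\|)^\beta$ and $h^\beta/\Phi_\psi(w/h)$ converges almost everywhere. Hence (L) is automatic for the Laplace and Gamma densities mentioned by HBD and for their products. It is also automatic if $\Phi_\psi$ has no zeros and $\|w\|^\beta\Phi_\psi(w)$ has a finite nonzero limit at infinity.
\end{enumerate}
\end{rem}

\section{Asymptotic properties}\label{sec3}

\subsection{Unrestricted estimator}

We write $\Rightarrow$ for convergence in distribution.

\begin{theorem}\label{main}
Let Assumptions \ref{a1}--\ref{a4} hold in model \eqref{rd}.
\begin{enumerate}
\item[(a)] We have $E[\hat\theta^{RD}(x^*)]=\theta(x^*)+O(h^{s-1})$ and
\begin{equation}\label{low}
V_1^{-1/2}\ge c\,n^{1/2}h^{d/2+\beta}\tau_n^{1/2}.
\end{equation}
\item[(b)] If {\rm(L)} and {\rm(U)} hold, then
\begin{equation}\label{up}
V_1^{-1/2}\le C\,n^{1/2}h^{d/2+\beta}.
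\end{equation}
\item[(c)] If {\rm(L)} holds and $nh^{2d}\tau_n^2\to\infty$, or if \eqref{up} holds and $nh^d\tau_n^2\to\infty$, then
\begin{equation}\label{clt}
V_1^{-1/2}\big(\hat\theta^{RD}(x^*)-E[\hat\theta^{RD}(x^*)]\big)\Rightarrow\mathcal N(0,1).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{rem}\leavevmode
\begin{enumerate}
\item The conclusions of Theorem 3.1 in HBD are the bias estimate and \eqref{low}--\eqref{clt}. Besides Assumptions \ref{a1}--\ref{a4}, they require all moments of $\eps$, a condition on $Q$ (their Assumption 5), and
\begin{equation}\label{hbdrate}
nh^{d+2\beta}\tau_n\to\infty,\qquad nh^{3d}\tau_n^3\to\infty.
\end{equation}
Since $\tau_n\le(a_n/2)^d$ by Assumption \ref{a4}, the second condition in \eqref{hbdrate} implies both bandwidth conditions in (c).
\item Introducing (L) and (U) loses no valid case of the original theorem. Part (a) and the second alternative in (c) use neither condition. Thus, under the printed hypotheses of HBD, all their other conclusions hold as soon as their bound \eqref{up} is true.
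\item The bound for the third cumulant in HBD tends to zero only if $nh^{3d}\tau_n^6\to\infty$, which is more than \eqref{hbdrate}. For $d=1$ this stronger condition is imposed by \citet{bdh}. Theorem \ref{main} covers the whole range \eqref{hbdrate}.
\end{enumerate}
\end{rem}

The next example shows that neither (L) nor (U) can simply be deleted. It is verified in the Appendix and plays no role in the proof of Theorem \ref{main}.

\begin{exam}\label{ex}
Let $d=2$, $x^*=0$ and $\theta=0$, and let $\eps$ be standard normal. Take $\Phi_K(w)=\phi(w_1)\phi(w_2)$, where $\phi:\R\to[0,1]$ is smooth, even, supported in $[-1,1]$ and equal to $1$ near $0$. Take $\psi(y)=\psi_0(y_1)\psi_0(y_2)$. In both of the following cases all printed hypotheses of Theorem 3.1 in HBD hold, with $\beta=16$.
\begin{enumerate}
\item[(i)] Let $\Phi_{\psi_0}(w)=e^{iw^3}(1+w^2)^{-4}$, $h=n^{-1/48}$ and $a_n=h^{1/24}$. Let $f$ equal $h^{12}$ on a square of area $h^{12}$ in $B_n$ which contains the corner $(1/a_n,1/a_n)$, and let it equal $h^{56}$ on $D_n=[-h^{-3},h^{-3}]^2\setminus B_n$. Spread the remaining mass uniformly over the rest of $B_n$. Then (U) holds, but \eqref{up} and \eqref{clt} both fail.
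\item[(ii)] Let $\Phi_{\psi_0}(w)=(1+w^2)^{-4}$, $h=a_n=1/\log n$ and $f(y)=\{2\pi\|y\|(1+\|y\|)^2\}^{-1}$. Then (L) holds, but \eqref{up} fails.
\end{enumerate}
The reason behind (i) is that Assumption \ref{a1} involves only $|\Phi_\psi|$, whereas the phase of $\Phi_\psi$ can move the mass of $\kappa$ out of $B_n$.
\end{exam}

\subsection{Additive estimation for random design}

The proof of Theorem \ref{main} also yields the following result for the statistics of Section \ref{sec22}.

\begin{theorem}\label{theoadd}
Let Assumptions \ref{a1}, \ref{a2} and \ref{a4} hold in model \eqref{rd}, let $g$ be bounded, and let $\mu\ne0$ be a finite signed measure.
\begin{enumerate}
\item[(a)] Suppose that $\kappa_\mu$ satisfies {\rm(L)}. If $nh^{2d}\tau_n^2\to\infty$, or if {\rm(U)} holds and $nh^d\tau_n^2\to\infty$, then
\[
\Var(\hat\theta_\mu)^{-1/2}\big(\hat\theta_\mu-E[\hat\theta_\mu]\big)\Rightarrow\mathcal N(0,1).
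\]
Under {\rm(U)} we also have $c\|\kappa_\mu\|_2^2\le n\Var(\hat\theta_\mu)\le C\|\kappa_\mu\|_2^2/\tau_n$.
\item[(b)] Suppose that \eqref{add} holds with continuous components which satisfy the first condition in Assumption \ref{a3}, and that $\int_{B_n^c}|\kappa_\mu|=O(h^{s-1})$. Then $E[\hat\theta_\mu]=\int\theta\,d\mu+O(h^{s-1})$.
\end{enumerate}
\end{theorem}

\begin{rem}\label{remadd}
Both conditions on $\kappa_\mu$ hold if $1/\Phi_\psi$ is a polynomial, $\Phi_K$ is smooth and $\mu$ has compact support. In that case $\kappa_x$ is a linear combination of derivatives of a rescaled Schwartz function. Hence the $L^1$- and $L^2$-norms of $\kappa_\mu$ on $B_n^c$ are smaller than any power of $h$, while $\|\kappa_\mu\|_2\ge c$ by Plancherel's theorem.

Theorem \ref{theoadd} is a variant of Theorem 3.5 in HBD and not the identical statement. Apart from (L) and (U), we normalize by the exact variance and impose a tail condition in (b). Some such condition is needed, because an additive function $g$ does not decay at infinity. We show in the Appendix that, in the setting of Example 2.3 of HBD, the bias need not vanish even for a constant signal.
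\end{rem}

\section{Appendix}\label{sec4}

The only limit theorem we use is Lindeberg's [see \citet{bill}, Theorem 27.2], in the following form. For each $n$ let $\xi_1,\dots,\xi_n$ be independent, identically distributed and centered, with variance $s_n^2\in(0,\infty)$. If $s_n^{-2}E[\xi_1^2\mathbf 1\{|\xi_1|>\delta s_n\sqrt n\}]\to0$ for every $\delta>0$, then $\sum_k\xi_k/(s_n\sqrt n)\Rightarrow\mathcal N(0,1)$.

\begin{lemma}\label{lemclt}
Let $g$ be bounded in model \eqref{rd}. Let $W=W_n$ be bounded real functions with $v_n=E[W^2(X_1)]>0$ and $\|W\|_\infty^2=o(nv_n)$. Then $T_n=\sum_kW(X_k)Y_k$ satisfies $\Var(T_n)^{-1/2}(T_n-E[T_n])\Rightarrow\mathcal N(0,1)$.
\end{lemma}

\noindent\textbf{Proof:}
Rescale $W$ so that $v_n=1$. Put $\xi_k=W(X_k)Y_k-E[W(X_k)Y_k]$ and $Z=\|g\|_\infty+|\eps_1|$. Conditioning on $X_1$ gives $s_n^2\ge\sigma^2$. Since $|E[W(X_1)Y_1]|\le\|g\|_\infty$, we have $|\xi_1|\le(1+|W(X_1)|)Z$. The two factors are independent, and the first has second moment at most $4$. Therefore
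\[
s_n^{-2}E\big[\xi_1^2\mathbf 1\{|\xi_1|>\delta s_n\sqrt n\}\big]
\le\frac4{\sigma^2}E\Big[Z^2\,\mathbf 1\Big\{Z>\frac{\delta\sigma\sqrt n}{1+\|W\|_\infty}\Big\}\Big],
\]
which tends to zero because $E[Z^2]<\infty$ and $\|W\|_\infty=o(\sqrt n)$. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Theorem \ref{main}:}
By \eqref{kappa}, Assumption \ref{a1} and Plancherel's theorem,
\begin{equation}\label{norms}
\|\kappa\|_\infty\le Ch^{-d-\beta},\qquad\|\kappa\|_2^2\asymp h^{-d-2\beta}.
\end{equation}

\emph{Bias.} We have $E[\hat\theta^{RD}(x^*)]=\int Wfg$, where $Wf=\kappa$ on $B_n$ and $|Wf-\kappa|\le|\kappa|$ everywhere. By Assumption \ref{a3},
\[
\Big|E[\hat\theta^{RD}(x^*)]-\int\kappa g\Big|\le\|\kappa\|_\infty\int_{B_n^c}|g|\le Ch^{-d-\beta}a_n^r=O(h^{s-1}).
\]
Fubini's theorem, the identity $\Phi_g=\Phi_\psi\Phi_\theta$ and Fourier inversion give
\[
\int\kappa g-\theta(x^*)=\frac1{(2\pi)^d}\int e^{-i\langle w,x^*\rangle}\big(\Phi_K(hw)-1\big)\Phi_\theta(w)\,dw.
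\]
This is also $O(h^{s-1})$, because Assumption \ref{a2} implies
\begin{equation}\label{flat}
|\Phi_K(hw)-1|\le2(h\|w\|/b)^{s-1}.
\end{equation}

\emph{Variance.} Put $v_n=E[W^2(X_1)]$. Since $g$ is bounded, $nV_1\asymp v_n$. By Assumption \ref{a4},
\begin{equation}\label{sandwich}
\int_{B_n}\frac{\kappa^2}f\le v_n\le\frac{\|\kappa\|_2^2}{\tau_n}.
\end{equation}
Here the left side is positive, as $\kappa$ is analytic and not identically zero. In view of \eqref{norms}, the second inequality gives \eqref{low}, and under (L) and (U) the first gives \eqref{up}. This proves (a) and (b).

\emph{Normality.} If (L) holds, then
\begin{equation}\label{first}
v_n^{1/2}\ge E|W(X_1)|\ge\int_{B_n}|\kappa|\ge\frac1{\|\kappa\|_\infty}\int_{B_n}\kappa^2,
\end{equation}
so $v_n\ge ch^{-2\beta}$ by \eqref{norms}. If \eqref{up} holds, then $v_n\ge ch^{-d-2\beta}$. Since $\|W\|_\infty\le Ch^{-d-\beta}/\tau_n$, the ratio $\|W\|_\infty^2/(nv_n)$ is at most $C/(nh^{2d}\tau_n^2)$ in the first case and $C/(nh^d\tau_n^2)$ in the second. Thus Lemma \ref{lemclt} applies. In both cases $nV_1\to\infty$, while the mean is bounded by (a). Hence
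\[
\Var\big(\hat\theta^{RD}(x^*)\big)=V_1-n^{-1}\big(E[\hat\theta^{RD}(x^*)]\big)^2=V_1(1+o(1)),
\]
and \eqref{clt} follows. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Theorem \ref{theoadd}:}
With $L_\mu(w)=\int e^{-i\langle w,x\rangle}\mu(dx)$ we have
\[
\kappa_\mu(y)=\frac1{(2\pi)^d}\int_{[-1/h,1/h]^d}e^{i\langle w,y\rangle}L_\mu(w)\frac{\Phi_K(hw)}{\Phi_\psi(w)}\,dw,
\]
and this function is not identically zero for small $h$.

(a) The Cauchy--Schwarz inequality and Plancherel's theorem give Nikolskii's inequality $\|\kappa_\mu\|_2^2\ge(\pi h)^d\|\kappa_\mu\|_\infty^2$. So (L) implies $\int_{B_n}\kappa_\mu^2\ge ch^d\|\kappa_\mu\|_\infty^2$. Define $W$ and $v_n$ with $\kappa_\mu$ in place of $\kappa$. Then \eqref{first} gives $v_n\ge ch^{2d}\|\kappa_\mu\|_\infty^2$, and under (U) we get $v_n\ge ch^d\|\kappa_\mu\|_\infty^2$ from \eqref{sandwich}. As $\|W\|_\infty\le\|\kappa_\mu\|_\infty/\tau_n$, Lemma \ref{lemclt} applies. The variance bounds follow from \eqref{sandwich} and $\sigma^2v_n\le n\Var(\hat\theta_\mu)\le(\sigma^2+\|g\|_\infty^2)v_n$.

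(b) As before, $|E[\hat\theta_\mu]-\int\kappa_\mu g|\le\|g\|_\infty\int_{B_n^c}|\kappa_\mu|=O(h^{s-1})$. Fourier inversion in each component gives $\theta(x)=\int e^{-i\langle w,x\rangle}\nu(dw)$ for a finite complex measure $\nu$ with $\int\|w\|^{s-1}d|\nu|<\infty$. Since $\kappa_\mu$ is integrable, the function $H(w)=\Phi_\psi(w)\Phi_{\kappa_\mu}(-w)$ is continuous, and it equals $L_\mu(w)\Phi_K(hw)$ almost everywhere. By \eqref{flat} and continuity, $|H(w)-L_\mu(w)|\le C(h\|w\|)^{s-1}$ for all $w$. Fubini's theorem now gives
$\int\kappa_\mu g-\int\theta\,d\mu=\int(H-L_\mu)\,d\nu=O(h^{s-1})$. \hfill$\Box$

\medskip
\noindent\textbf{Details for Example \ref{ex}:}
In both cases $\Phi_{\psi_0}$ is Hermitian, and it lies in $L^2$ together with its derivative. So $\psi_0$ is real and integrable. Assumption \ref{a1} holds with $\beta=16$, Assumptions \ref{a2} and \ref{a4} are clear, and Assumption \ref{a3} holds for large $r$ because $g=0$. For standard normal $Q$, the integrals in parts (A) and (B) of Assumption 5 in HBD are asymptotic to positive multiples of $h^{-15}$, and the integral in part (C) is $O(h^2)$. That assumption therefore holds with $\gamma_1=\gamma_2=17$. The two sequences in \eqref{hbdrate} equal $h^{-2}$ and $h^{-6}$ in case (i), and are of order $n$ divided by a power of $\log n$ in case (ii). Finally, $\kappa(y)=k(y_1)k(y_2)$, where
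\[
k(u)=\frac1{2\pi}\int e^{iuw}\frac{\phi(hw)}{\Phi_{\psi_0}(w)}\,dw,\qquad\|k\|_2^2\asymp h^{-17}.
\]

(i) Integrate by parts five times, using $e^{-iw^3}=(1+3w^2)^{-1}(1+i\partial_w)e^{-iw^3}$. Each step gains a factor $(1+w^2)^{-1}$ and costs at most a factor $C(1+|u|)$. Thus $|k(u)|\le C(1+|u|)^5$ uniformly in $h\le1$, and $\kappa^2\le Ca_n^{-20}$ on $B_n$. Since $\int_{B_n}1/f\le Ca_n^{-4}$ and $f\le1$,
\begin{equation}\label{inside}
\int_{B_n}\kappa^2\le\int_{B_n}\frac{\kappa^2}f\le Ca_n^{-24}=Ch^{-1}.
\end{equation}
The derivative of $\phi(hw)/\Phi_{\psi_0}(w)$ is $O(h^{-10})$ and is supported in $[-1/h,1/h]$. Plancherel's theorem gives $\int u^2k^2(u)\,du\le Ch^{-21}$, and hence $\int_{|u|>h^{-3}}k^2\le Ch^{-15}=o(\|k\|_2^2)$. Together with \eqref{inside} this shows that $\int_{D_n}\kappa^2\asymp h^{-34}$. Consequently
\[
nV_1=\int_{B_n}\frac{\kappa^2}f+\frac{h^{56}}{h^{24}}\int_{D_n}\kappa^2\asymp h^{-2},
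\]
whereas \eqref{up} would require $nV_1\ge ch^{-34}$.

The probability that some $X_k$ falls outside $B_n$ is at most $4nh^{56}h^{-6}=4h^2$. The part of \eqref{est} which comes from predictors in $B_n$ is centered, and by \eqref{inside} its variance is $O(n^{-1}h^{-1})=o(V_1)$. Since $E[\hat\theta^{RD}(0)]=0$, the left side of \eqref{clt} tends to zero in probability.

(ii) Condition (L) holds by Remark \ref{remL}. Three integrations by parts in
\[
h^9k(hu)=\frac1{2\pi}\int e^{iuw}(h^2+w^2)^4\phi(w)\,dw
\]
give $h^9|k(hu)|\le C(1+|u|)^{-3}$. Moreover, $1/f(hu)\le2\pi h(1+\|u\|)^3$ for $u\in\R^2$. The substitution $y=hu$ yields $nV_1\le\int\kappa^2/f\le Ch^{-33}$, so \eqref{up} fails. \hfill$\Box$

\medskip
\noindent\textbf{Details for Remark \ref{remadd}:}
Let $d=m=2$, $\psi(y)=\frac14e^{-|y_1|-|y_2|}$ and $\Phi_K=\mathbf 1_{[-1,1]^2}$. Let $Q$ be uniform on $[-1,1]^2$, let $f$ be uniform on $B_n$, and take $\theta=1$ and $h=a_n=1/\log n$. With $S(u)=\sin(u/h)/(\pi u)$ we have $E[\hat\theta^{RD}(x)]=p(x_1)p(x_2)$, where, uniformly for $|t|\le1$,
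\[
p(t)=\int_{t-1/h}^{t+1/h}(S-S'')=1-S'(t+1/h)+S'(t-1/h)+o(1).
\]
Thus $p(0)=1-\frac2\pi\cos(h^{-2})+o(1)$. On the other hand $q=\frac12\int_{-1}^1p\to1$, because $S(\pm1\pm1/h)=O(h)$. Hence
\[
E[\hat\theta^{add,RD}(0)]=2p(0)q-q^2=1-\tfrac4\pi\cos(\log^2n)+o(1),
\]
which does not converge to $\theta(0)=1$. \hfill$\Box$

\end{document}
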